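# Multi-Headed Transformers with Ornstein–Uhlenbeck Weights Collapse at Depth $n^{\Theta(H)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep stacks of attention layers tend to merge their tokens into one point. We ask how long $H$ heads can postpone this collapse in the model of Massucco, Del Grande, Carioni, Brune and Schönlieb, where each head uses one symmetric matrix for scores and values, evolving in depth as an Ornstein–Uhlenbeck process. For centred weights and any sufficiently large fixed $H$, we prove that a uniformly random prompt of large odd length $n$ collapses at a depth between $n^{cH}$ and $n^{CH}$. Before collapsing, the tokens stay in two almost equal antipodal clusters. For weights with mean $\beta I$, we show that the sign of one Lyapunov exponent decides whether collapse occurs at all. For small $\beta<0$ this gives a critical number of heads, which we determine up to a bounded error.

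**MSC2020:** 68T07, 37H15, 35Q83, 60F10.

## 1. Introduction

The layers of a transformer [2] can be read as the time steps of a system of interacting particles on a sphere [3]. For one head with fixed symmetric weights, this system is a gradient flow [3, 4], and attractive weights drive the tokens towards a single cluster. Several clusters can nevertheless survive for a long time, at low temperature [5] or for long prompts [6].

Recent work lets the weights vary randomly with depth, mostly as white noise. Fedorov et al. [7] randomize the value matrix and find, for two tokens, a transition at which antipodal states become attracting. Engel and Shalova [8] obtain antipodal clustering from symmetric noise without attention. Agazzi et al. [9] prove exponential synchronization driven by random feed-forward layers. In [10], the sign of an explicit Lyapunov exponent decides whether nearby tokens merge. Closest to our question, Koubbi, Geshkovski and Rigollet [11] treat many heads, with values independent of the scores. For centred values their mean drift vanishes, and the number of heads only rescales time.

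Massucco et al. [1] propose a different model: each head ties its values to its scores, and the resulting symmetric matrices follow Ornstein–Uhlenbeck (OU) processes. They study the many-head limit on bounded time intervals, and in simulations they observe a residual dissipation of order $1/H$. This suggests the question we address: *does this residual motion eventually collapse the tokens, and at what depth?*

### 1.1 Framework and main results

Let $d\ge2$, $\mathbb S=\mathbb S^{d-1}$ and $P_x=I-xx^\top$. For $\mu\in\mathcal P(\mathbb S)$ and $D\in\mathrm{Sym}(d)$, set
$$
g_\mu(z)=\frac{\int y\,e^{\langle z,y\rangle}d\mu(y)}{\int e^{\langle z,y\rangle}d\mu(y)},\qquad v_D[\mu](x)=P_xD\,g_\mu(Dx).
$$
For $\mathbf D=(D^1,\dots,D^H)$, write $v_{\mathbf D}=\frac1H\sum_hv_{D^h}$ and $\bar D=\frac1H\sum_hD^h$. The OU model of [1] with isotropic mean is
$$
\partial_t\mu_t+\operatorname{div}\big(\mu_t\,v_{\mathbf D_t}[\mu_t]\big)=0,\qquad dD^h_t=(\beta I-D^h_t)\,dt+\sqrt2\,\sigma\,dW^h_t. \tag{1.1}
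$$
Here $\sigma>0$, and the $W^h$ are independent standard Brownian motions on $\mathrm{Sym}(d)$ with the Frobenius product. The weights are stationary unless an initial value is specified. A prompt of $n$ tokens corresponds to an empirical measure $\mu_0$.

Let $m(\mu)=\int x\,d\mu$. The tokens *collapse* if $|m(\mu_t)|\to1$. Let $\check\mu$ be the image of $\mu$ under $x\mapsto-x$, and call $\mu$ *even* if $\check\mu=\mu$.

Our main result (Theorem 5.3) holds under the assumption
$$
0\le\beta<\kappa:=\beta\,\mathbb E\tanh\xi+\tfrac{\sigma^2}{2}\,\mathbb E\operatorname{sech}^2\xi,\qquad \xi\sim\mathcal N(\beta,\sigma^2). \tag{A}
$$
This includes centred weights, $\beta=0$, for every $\sigma$. Fix $H\ge H_0$ and draw $n$ tokens uniformly at random. With probability tending to one as $n\to\infty$ through odd integers,
$$
|m(\mu_t)|\le\varepsilon\ \text{ for all }t\le n^{cH},\qquad |m(\mu_t)|\ge1-\varepsilon\ \text{ for all }t\ge n^{CH}.
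$$
The constants $c,C,H_0$ depend only on $d,\beta,\sigma$. Thus the number of heads enters the exponent of the collapse depth.

The mechanism is as follows. Tying values to scores creates a mean drift even for centred weights, and this drift stabilizes two equal antipodal clusters. That state is invariant under every choice of weights, so noise can only amplify an asymmetry already present. The asymmetry of a random prompt is a negative power of $n$, and each doubling has probability $e^{-\Theta(H)}$.

Our second result (Theorem 4.5) covers all $\beta$ and $H$. The top Lyapunov exponent of $\dot z=\bar D_tz$ satisfies
$$
\lambda_H=\beta+\frac{(d-1)\sigma^2}{H}+O\Big(\frac{\sigma^4}{H^2}\Big).
$$
If $\lambda_H>0$, every prompt of odd length collapses almost surely. If $\lambda_H<0$, an input that is not a Dirac mass almost surely does not collapse.

### 1.2 Contributions and plan of the paper

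- **Exponents and averaged fields.** Section 2 computes $\lambda_H$ and the mean field of two antipodal clusters.
- **Stability for mean-field inputs.** Section 3 proves local stability of one and two clusters, with no assumption on the support of the input.
- **Collapse by depth $n^{CH}$.** Section 4 steers every odd prompt to a point in $O(\log n)$ robust steps, and derives the critical number of heads.
- **No collapse before depth $n^{cH}$.** Section 5 shows that random prompts become trapped in two clusters.

Several tools are classical. Lemma 2.3 follows the approach of Furstenberg and Kifer [12], and Section 3 uses small moments of distances as Baxendale and Stroock do [13]. Power laws produced by multiplicative noise and additive forcing go back to Kesten [14]. Steering measures with transformers was studied in [15], with feed-forward layers available. We use no gradient-flow structure.

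## 2. The Transformer PDE with Ornstein–Uhlenbeck heads

Unless stated otherwise, $c,C>0$ depend only on $d,\beta,\sigma$, while $C_H$ may also depend on $H$ and on a tolerance $\varepsilon$. We write $\mathrm W$ for the 1-Wasserstein distance with Euclidean cost. The set of *balanced pairs* is
$$
\mathcal B=\{\nu_u:u\in\mathbb S\},\qquad \nu_u=\tfrac12(\delta_u+\delta_{-u}).
$$

### 2.1 Regularity, symmetry and moves

We normalize $C^k$ norms, $k\ge1$, so that they dominate the supremum and the Euclidean Lipschitz constant. Let $\mathfrak X$ be the space of measure-dependent tangent fields $w$ such that $w[\check\mu](x)=-w[\mu](-x)$ and
$$
\|w\|_*:=\sup_\mu\|w[\mu]\|_{C^2}+\sup_{\mu\ne\mu'}\frac{\|w[\mu]-w[\mu']\|_{C^1}}{\mathrm W(\mu,\mu')}<\infty .
$$
It contains the field $\ell_D[\mu](x)=P_xD\,m(\mu)$.

**Lemma 2.1.** *The map $D\mapsto v_D\in\mathfrak X$ is locally Lipschitz. For some $C_0=C_0(d)$,*
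$$
\|v_D[\mu]\|_{C^1}\le C_0(1+\|D\|^2),\qquad \|v_D\|_*\le K(D):=C_0e^{C_0\|D\|}.
$$
*Moreover, $\|v_D-\ell_D\|_*\le C_0\|D\|^2$ when $\|D\|\le1$.*

*Proof.* The symmetry follows from $g_{\check\mu}(z)=-g_\mu(-z)$. The function $g_\mu$ and its derivatives are cumulants of the probability measure proportional to $e^{\langle z,y\rangle}d\mu(y)$. The moments of this measure are bounded, and are Lipschitz in $\mu$ with constant $O((1+|z|)e^{2|z|})$. The same therefore holds for its cumulants. The claims follow from the chain rule and
$$
(v_D-\ell_D)[\mu](x)=P_xD\int_0^1\nabla g_\mu(sDx)\,Dx\,ds.\qquad\square
$$

We take $C_0$ large and put $K_t=\frac1H\sum_hK(D_t^h)$. Its mean does not depend on $H$. Since $\sup_{t\le1}K_t$ has all moments, $K_t=o(t)$ almost surely.

A locally integrable family $w_t\in\mathfrak X$ drives a unique solution $\mu_t=(X_t)_\#\mu_0$ of the continuity equation, where the $X_t$ are diffeomorphisms. If $\mu'_t$ is driven by $w_t+e_t$, Dobrushin's coupling argument [16] gives
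$$
\mathrm W(\mu_t,\mu_t')+\|X_t-X_t'\|_\infty\le C\Big(\mathrm W(\mu_0,\mu_0')+\int_0^t\|e_s\|_*ds\Big)e^{C\int_0^t\|w_s\|_*ds}. \tag{2.1}
$$
By symmetry, $\check\mu_t$ solves the same equation as $\mu_t$. Hence even measures stay even and have odd flows, and $\mathcal B$ is invariant.

We record one consequence of Taylor's formula. Let $v$ be a tangent field, and let $q$ be the largest eigenvalue of its symmetrized covariant derivative at $u$. Then
$$
\langle y-y',v(y)-v(y')\rangle\le\Big(q+C\|v\|_{C^2}\big(|y-u|+|y'-u|\big)\Big)|y-y'|^2. \tag{2.2}
$$

A *move* of duration $T$ and size $R$ is a family $(v_{B_t})_{t\le T}$ or $(\ell_{B_t})_{t\le T}$, where $B:[0,T]\to\mathrm{Sym}(d)$ is bounded by $R$ and $R$-Lipschitz. A *$\delta$-perturbation* adds fields $e_t\in\mathfrak X$ with $\int_0^T\|e_t\|_*dt\le\delta$. Let $\mathcal G=\{\mathbf D:\max_h\|D^h\|\le1\}$.

**Lemma 2.2.** *Fix $T,R,\delta$ and one of the two types of move. There are $T',p>0$, independent of $H$, such that for every such move and every $\mathbf D_0\in\mathcal G$ the following has probability at least $p^H$: the evolution (1.1) on $[0,T']$ is, up to a linear time change, a $\delta$-perturbation of the move, and $\mathbf D_{T'}\in\mathcal G$.*

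*Proof.* For $v_{B_t}$ take $T'=T$. For each head, modify $B$ linearly on two end intervals of length $\eta$, so that it starts at $D_0^h$ and ends at $0$. If every head stays within $\eta$ of its modified path and $\eta$ is small, Lemma 2.1 gives the conclusion.

The law of $D_t^h-e^{-t}D_0^h$ does not depend on $D_0^h$ and has full support among continuous paths starting at zero. The corresponding target paths form a relatively compact set. Hence each head succeeds with probability at least some $p>0$, independently of the others.

For $\ell_{B_t}$, apply this to $\eta B_{\eta t}$ on $[0,T/\eta]$. After the time change, the additional error is at most $C_0\eta R^2T$ by Lemma 2.1. $\square$

### 2.2 The exponent of a single cluster

We have $v_{\mathbf D}[\delta_u](x)=P_x\bar Du$, so a single cluster moves by $\dot u=P_u\bar Du$. Let $\dot U_t=\bar D_tU_t$ with $U_0=I$. Then $u_t=U_tu_0/|U_tu_0|$ and
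$$
\log|U_tu_0|=\int_0^t\langle u_s,\bar D_su_s\rangle ds.
$$
By the subadditive ergodic theorem, $t^{-1}\log\|U_t\|$ converges almost surely and in mean to a constant $\lambda_H$.

**Lemma 2.3.** *Every stationary law $\pi$ of $(\mathbf D_t,u_t)$ satisfies*
$$
\lambda_H=\int\langle u,\bar Du\rangle\,d\pi=\beta+2\int|P_u\bar Du|^2d\pi .
$$
*With $s=\sigma/\sqrt H$ and constants depending only on $d$,*
$$
\lambda_H-\beta\ge c\min(s^2,1),\qquad|\lambda_H-\beta-(d-1)s^2|\le Cs^4.
$$

*Proof.* Stationary laws exist because $\mathbb S$ is compact, and we may assume that $\pi$ is ergodic. The first integral is then the growth rate of $|U_tu_0|$, so it is at most $\lambda_H$. Suppose it is smaller.

Let $L(D)$ consist of the vectors $z$ for which $\limsup t^{-1}\log|U_tz|<\lambda_H$ almost surely, given $\bar D_0=D$. This is a subspace, and it is proper for almost every $D$. By stationarity, $U_1u_0\in L(\bar D_1)$ almost surely. Given $(\bar D_0,u_0,\bar D_1)$, the path $\bar D$ has full support among continuous paths with those endpoints. Also, $U_1$ depends continuously on the path in $L^1$. Hence $e^Bu_0\in L(\bar D_1)$ for all symmetric $B$. These vectors span $\mathbb R^d$, a contradiction.

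Now write $\bar D=\beta I+sG$ and set
$$
a=\langle u,Gu\rangle,\qquad w=P_uGu,\qquad\varphi=\langle w,Gw\rangle-a|w|^2.
$$
The generator of $(G,u)$ is $\mathcal L=\Delta_G-G\cdot\nabla_G+sw\cdot\nabla_u$, and
$$
\mathcal La=-a+2s|w|^2,\qquad \mathcal L|w|^2=d-1-2|w|^2+2s\varphi,
$$
$$
\mathcal L\varphi=-3\varphi+\operatorname{tr}G-d\,a+O(s\|G\|^4).
$$
All three have mean zero under $\pi$. The first gives $\lambda_H-\beta=s\,\mathbb Ea=2s^2\mathbb E|w|^2$. The second gives $\mathbb E|w|^2=\frac{d-1}2+s\,\mathbb E\varphi$. The third gives $\mathbb E\varphi=O(s)$, which proves the expansion.

Finally, $|\varphi|\le2\|G\|^2|w|$. With $y^2=\mathbb E|w|^2$, this yields $\frac{d-1}2\le y^2+Csy$, and so $sy\ge c\min(s,1)$. $\square$

### 2.3 The field of a balanced pair

We have $v_D[\nu_u](x)=\tanh\langle x,Du\rangle\,P_xDu$. In particular, for a unit vector $w$,
$$
v_{ww^\top}[\nu_u](x)=\langle w,u\rangle\tanh\big(\langle w,u\rangle\langle w,x\rangle\big)P_xw. \tag{2.3}
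$$
Under this constant weight, if $u_0\not\perp w$, every point not orthogonal to $w$ converges to $w$ or $-w$.

Under the stationary law, $Du$ is Gaussian with mean $\beta u$ and covariance $\frac{\sigma^2}2(I+uu^\top)$. Gaussian integration by parts gives
$$
\bar v_u(x):=\mathbb E\,v_D[\nu_u](x)=f(\langle x,u\rangle)P_xu,\qquad f(a)=\beta\,\mathbb E\tanh\xi_a+\tfrac{\sigma^2a}2\,\mathbb E\operatorname{sech}^2\xi_a,
$$
where $\xi_a\sim\mathcal N(\beta a,\sigma^2(1+a^2)/2)$. The function $f$ is smooth, odd and positive on $(0,1]$, with $f'(0)>0$ and $f(1)=\kappa$. So $\bar v_u$ vanishes at $u$, with covariant derivative $-\kappa\,\mathrm{Id}$.

With $a=\langle x,u\rangle$, its divergence is $f'(a)(1-a^2)-(d-1)af(a)$, which is positive near $a=0$. Hence there are $\alpha_1\in(0,1)$ and $c_1>0$ such that
$$
af(a)+\alpha_1\operatorname{div}\bar v_u(x)\ge2c_1\qquad\text{on }\mathbb S. \tag{2.4}
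$$
The deviation from the many-head limit is measured by
$$
\Gamma_t=\sup_u\|v_{\mathbf D_t}[\nu_u]-\bar v_u\|_{C^1}+\|\bar D_t-\beta I\|.
$$

**Lemma 2.4.** *For every $\gamma>0$ there are $\theta>0$ and $H_0$ such that, for $H\ge H_0$ and $t\ge0$,*
$$
\mathbb E\Gamma_0\le\gamma,\qquad\mathbb E\exp\Big(\theta H\int_0^t(\Gamma_s-\gamma)\,ds\Big)\le1.
$$

*Proof.* We have $H\Gamma_0=\|S_H\|$, where $S_j$ is a sum of $j$ centred i.i.d. variables in a separable Banach space. Each has norm at most $C(1+\|D^h\|^2)$, and so has a finite exponential moment.

By the law of large numbers, $\mathbb E\|S_j\|\le j\gamma/2$ for all $j$ from some $H_0$ on. For small $\theta$, it follows that $\mathbb Ee^{2\theta\|S_j\|}\le e^{2\theta j\gamma}$ for $H_0\le j<2H_0$. Splitting the heads into blocks of these sizes gives $\mathbb Ee^{2\theta H(\Gamma_0-\gamma)}\le1$.

It remains to apply the classical bound
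$$
\mathbb E\exp\int_0^tV(\mathbf D_s)\,ds\le\big(\mathbb Ee^{2V(\mathbf D_0)}\big)^{t/2}.
$$
To recall its proof, truncate $V$. By the Feynman–Kac formula, the left side is at most $e^{t\Lambda}$, where $\Lambda=\sup\{\mathbb E[V\psi^2-\sigma^2|\nabla\psi|^2]:\mathbb E\psi^2=1\}$. Gross's inequality [17] reads $\operatorname{Ent}(\psi^2)\le2\sigma^2\mathbb E|\nabla\psi|^2$. Together with $\mathbb E[2V\psi^2]\le\operatorname{Ent}(\psi^2)+\log\mathbb Ee^{2V}$, it gives $\Lambda\le\frac12\log\mathbb Ee^{2V}$. $\square$

Whenever (A) holds, we fix $\gamma=\frac14\min\{\kappa-\beta,\;c_1/(d+1)\}$ and the corresponding $\theta$ and $H_0$.

## 3. Local stability of clusters

We treat two cases together. In this section, constants may depend on $H$.

- **Case I:** $\lambda_H>0$. All measures are admissible, $\mu^u=\delta_u$, and $\mathsf d(x,y)=|x-y|$.
- **Case II:** (A) holds and $H\ge H_0$. Even measures are admissible, $\mu^u=\nu_u$, and $\mathsf d(x,y)=\frac12|x-y||x+y|=(1-\langle x,y\rangle^2)^{1/2}$.

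Put $\Phi_\alpha(\mu)=\iint\mathsf d^\alpha\,d\mu\,d\mu$, so that $\Phi_1\le2\Phi_\alpha\le2\Phi_1^\alpha$ for $0<\alpha\le1$. For admissible $\mu$,
$$
\mathrm W(\mu,\mu^u)\le\sqrt2\int\mathsf d(x,u)\,d\mu(x). \tag{3.1}
$$
Thus $\mu$ is close to some $\mu^u$ when $\Phi_\alpha(\mu)$ is small.

Let $\chi(v;y,y')$ be the derivative of $\log\mathsf d(y,y')$ along a field $v$, assumed odd in Case II. It is linear in $v$, and $|\chi|\le2\|v\|_{C^1}$. Consider a reference solution $\mu^{u_t}$ of (1.1), and set
$$
q_t=-\langle u_t,\bar D_tu_t\rangle\ \text{ in Case I},\qquad q_t=\Gamma_t-\kappa\ \text{ in Case II}.
$$
By (2.2) and Lemma 2.1, for admissible $\mu$,
$$
\chi(v_{\mathbf D_t}[\mu];y,y')\le q_t+C_1K_t\big(\mathrm W(\mu,\mu^{u_t})+\mathsf d(u_t,y)+\mathsf d(u_t,y')\big). \tag{3.2}
$$
In Case II, one first changes the signs of $y,y'$ to bring them into the hemisphere of $u_t$. If both are near $u_t$, the factor $|y+y'|$ contributes $O(K_t|y-y'|^2)$. Otherwise the crude bound on $\chi$ suffices.

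Let $\lambda=\lambda_H$ in Case I and $\lambda=\kappa-\gamma$ in Case II.

**Lemma 3.1.** *Let $y_t$ be transported by the flow of $\mu^{u_t}$. Every stationary law $\pi$ of $(\mathbf D_t,u_t,y_t)$ has $\int q\,d\pi\le-\lambda$ and is carried by $\{\mathsf d(u,y)=0\}$.*

*Proof.* The first claim follows from Lemmas 2.3 and 2.4. For the second, suppose that $\pi$ is ergodic and $\mathsf d_t:=\mathsf d(u_t,y_t)>0$ almost surely. We show that $\mathsf d_t\to0$ with positive probability, which contradicts stationarity.

By (3.2), $\dot{\mathsf d}_t\le q_t\mathsf d_t+C_1K_t\mathsf d_t^2$. Integrating the resulting linear inequality for $1/\mathsf d_t$ shows that $\mathsf d_t\to0$ whenever
$$
\mathsf d_TI_T<1,\qquad I_T:=C_1\int_T^\infty K_t\exp\Big(\int_T^tq_s\,ds\Big)dt.
$$
By the ergodic theorem, $I_T<\infty$ almost surely.

*Case I.* If $y=-u$ almost surely, then $\dot y=\dot u=-\dot y$. Hence $P_u\bar Du=0$ almost surely, which Lemma 2.3 excludes. So $y_0\ne-u_0$ with positive probability.

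Add $jt(1-t)I$ to every head on $[0,1]$. This changes neither $u_t$ nor $I_1$. For the shifted system, $a_t=\langle u_t,y_t\rangle$ satisfies
$$
\dot a_t\ge jt(1-t)(1-a_t^2)-2\|\bar D_t\|.
$$
Thus $a_1\to1$ as $j\to\infty$ whenever $a_0>-1$. For large $j$, the shifted system therefore converges with positive probability. By the Cameron–Martin theorem, so does the original one.

*Case II.* Here $I_T$ depends only on the weights. For $\mathbf D_0\in\mathcal G$, the law of $\mathbf D_1$ has a uniformly bounded density with respect to the stationary law. Hence $I_0$ is tight, uniformly over these starting points. Choose $\eta>0$ with $\mathbb P(\eta I_0<1)\ge\frac12$ for all of them.

Given $u_0,y_0$, take $w$ orthogonal to neither. By (2.3), (2.1) and Lemma 2.2, from $\mathbf D_0\in\mathcal G$ we reach $\mathsf d_T<\eta$ and $\mathbf D_T\in\mathcal G$ with positive probability, for some $T$. The Markov property concludes the proof. $\square$

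**Proposition 3.2.** *For every $\varepsilon>0$ there are $a,\delta>0$ with the following property. If $\mathbf D_0\in\mathcal G$ and $\mu_0$ is admissible with $\Phi_1(\mu_0)\le\delta$, there is a stopping time $\zeta$ such that*
$$
\mathbb E\big[(1+\zeta)\mathbf 1_{\zeta<\infty}\big]\le\tfrac12,\qquad\Phi_1(\mu_t)\le\varepsilon e^{-at}\ \text{ for all }t\ge0\text{ on }\{\zeta=\infty\}.
$$

*Proof.* Let $N_t=\sum_h|D_t^h-\beta I|_F^2$. Itô's formula gives $dN=(k_0-2N)dt+dM$, with $k_0$ a constant and $d\langle M\rangle=8\sigma^2N\,dt$. By Lemma 2.1, $|\chi|\le k_1(1+N_t)$ along any admissible solution. For $T\ge1$ and $\mathsf d(y,y')>0$, define
$$
Z=\log\frac{\mathsf d(X_Ty,X_Ty')}{\mathsf d(y,y')}+3k_1(N_T-N_0).
$$

**Step 1: large initial weights.** Apply Itô's formula to $\phi_tN_t$, where $\phi_t=k_1(2+t/T)$. This gives
$$
Z\le k_2T-k_1N_0-2k_1\int_0^TN_t\,dt+\int_0^T\phi_t\,dM_t.
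$$
The exponential supermartingale inequality provides $\alpha_0>0$ such that
$$
\mathbb Ee^{\alpha Z}\le e^{\alpha(k_2T-k_1N_0)}\qquad(0<\alpha\le\alpha_0). \tag{3.3}
$$
This is at most $e^{-\alpha}$ when $N_0\ge R_T:=(k_2T+1)/k_1$.

**Step 2: the remaining weights.** We claim that for large $T$, for all $u_0,y_0$ and all $N_0\le R_T$, the process of Lemma 3.1 satisfies
$$
\mathbb E\int_{\log T}^T\big(q_t+2C_1K_t\,\mathsf d(u_t,y_t)\big)dt\le-\lambda T/2.
$$
Otherwise, take counterexamples with $T\to\infty$. Their normalized occupation measures on $[\log T,T]$ have uniformly Gaussian tails in $\mathbf D$. A subsequence converges to a stationary law, and the integrals converge too. This contradicts Lemma 3.1.

Suppose first that $\mu_0=\mu^{u_0}$. Use the crude bound on $\chi$ before time $\log T$ and (3.2) afterwards. Since $\mathbb EN_t\le e^{-2t}N_0+k_0/2$, we obtain
$$
\mathbb EZ\le C(1+\log T)-\lambda T/2.
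$$
Fix $T$ so that this is at most $-2$. By (2.1), (3.2) and uniform integrability, $\mathbb EZ\le-1$ for all admissible $\mu_0$ close enough to some $\mu^{u_0}$, uniformly in $y,y'$ and $N_0\le R_T$.

In this range, $Z$ has a bounded fourth moment and satisfies (3.3). Hence $\mathbb Ee^{\alpha Z}\le1-\alpha+C\alpha^2$ for small $\alpha$. Combining both steps, we can fix $\alpha\in(0,1)$ so that $\mathbb Ee^{\alpha Z}\le e^{-\alpha/2}$ for every $\mathbf D_0$, provided $\Phi_\alpha(\mu_0)$ is small.

**Step 3: iteration.** Let $S_j=\Phi_\alpha(\mu_{jT})e^{3k_1\alpha N_{jT}}$. Integrating over $y,y'$ shows that, for small $\eta$,
$$
\mathbb E[S_{j+1}\mid\mathcal F_{jT}]\le e^{-\alpha/2}S_j\qquad\text{on }\{S_j\le\eta\}.
$$
Assume $S_0\le\eta$. Set $\zeta=jT$ for the first $j\ge1$ at which
$$
S_j>\eta e^{-\alpha j/4}\qquad\text{or}\qquad\int_{(j-1)T}^{jT}k_1(1+N_t)\,dt>b+j/8 .
$$
Markov's inequality gives
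$$
\mathbb P(\zeta=jT)\le(S_0/\eta)e^{-\alpha j/4}+C(b+j/8)^{-4}.
$$
On $\{\zeta=\infty\}$ we have $\Phi_\alpha(\mu_t)\le\eta e^{\alpha(b+1)}e^{-\alpha j/8}$ for $t\in[jT,(j+1)T]$. Choose $b$ large, then $\eta$ small, and finally $\delta$ small. $\square$

## 4. Collapse and the critical number of heads

We measure asymmetry, distance from an axis, and unavoidable imbalance by
$$
A(\mu)=\mathrm W(\mu,\check\mu),\qquad\rho(\mu)=\min_{u\in\mathbb S}\int\min_\pm|x\mp u|\,d\mu,\qquad r(\mu)=\inf_{E\text{ Borel}}|2\mu(E)-1|.
$$
The flow preserves $r$, and $r\ge1/n$ for every prompt of odd length $n$.

Sending each point to the nearer pole of an optimal axis produces a measure $p_+\delta_u+p_-\delta_{-u}$ within distance $\rho$ of $\mu$. Consequently,
$$
r\le|p_+-p_-|\le|m|+\rho,\qquad 2|m|\le A\le2|m|+4\rho. \tag{4.1}
$$

### 4.1 Four robust moves

We say that a class of measures can be *steered* to a goal if there are $T,R,\delta$ such that each measure in the class has a move of duration $T$ and size $R$ all of whose $\delta$-perturbations achieve the goal. The accuracy $\delta$ must be the same for the whole class, even when the goal concerns arbitrarily small quantities.

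**Lemma 4.1.** *For every $\varepsilon>0$, all measures can be steered to $\rho(\mu_T)\le\varepsilon$.*

*Proof.* Fix a small $\eta$. Averaging over $u$ gives a direction with $\mu_0(|\langle u,x\rangle|<\eta)\le C\eta$. Use the move $v_B$ with $B=Ruu^\top$ and $R=2\eta^{-2}\log(1/\eta)$. The coordinate $a=\langle u,x\rangle$ obeys
$$
\dot a=R\,\psi_t'(Ra)(1-a^2),\qquad\psi_t(s)=\log\int e^{s\langle u,y\rangle}d\mu_t(y).
$$
If $\mu_t(a\ge\eta)\ge\eta$, convexity gives $\psi_t'(s)\ge\psi_t(s)/s\ge\eta/2$ for $s\ge R\eta$. So if the cap $\{a\ge\eta\}$ initially has mass at least $\eta$, it is forward invariant, and its points come within $\eta$ of $u$ by a time $T(\eta)$. The same holds for the opposite cap.

The remaining mass is $O(\eta)$, so $\rho(\mu_T)\le C\eta$. Perturbations are controlled by (2.1). $\square$

**Lemma 4.2.** *There is $\rho_*>0$ such that the measures with $|m|<\rho\le\rho_*$ can be steered to $\rho(\mu_T)\le\rho(\mu_0)/2$.*

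*Proof.* Write $\rho=\rho(\mu_0)$ and let $u$ be an optimal axis. Let $E_\pm=\{|x\mp u|\le\frac14\}$, and let $E_0$ be the rest of the sphere. Then $\mu_0(E_0)\le4\rho$, and $|\mu_0(E_\pm)-\frac12|\le5\rho$ by (4.1). Given $\eta>0$, averaging over the cap $\langle w,u\rangle\ge\frac12$ gives a unit vector $w$ in this cap with
$$
\mu_0\big(E_0\cap\{|\langle w,x\rangle|<\eta\}\big)\le C\eta\rho.
$$
Use the move $v_B$ with $B=ww^\top$, and let $Y_t$ be its unperturbed flow started from $\nu_u$. By (2.3), $|Y_t\mp w|\le Ce^{-ct}$ on $E_\pm$. On $\{|\langle w,x\rangle|\ge\eta\}$, the distance of $Y_T$ from $\{\pm w\}$ is at most some $\omega_\eta(T)$, which tends to zero as $T\to\infty$.

Now let $v_B+e_t$ drive $\mu_t$ from $\mu_0$ and $\nu_{u_t}$ from $\nu_u$. Below, $o(1)$ refers to $\delta+\rho_*\to0$ with $T$ fixed, and $C$ does not depend on $T$. By (2.1), $X_t-Y_t=o(1)$ and $u_t-Y_t(u)=o(1)$. Set
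$$
b_t=\sum_\pm\int_{E_\pm}|X_t\mp u_t|\,d\mu_0 .
$$
Then $b_0\le\rho$ and $\mathrm W(\mu_t,\nu_{u_t})\le b_t+C\rho$. For $y=X_t(x)$ with $x\in E_+$, decompose $\dot y-\dot u_t$ as
$$
\big(v_B[\nu_{u_t}](y)-v_B[\nu_{u_t}](u_t)\big)+\big(v_B[\mu_t]-v_B[\nu_{u_t}]\big)(y)+\big(e_t[\mu_t](y)-e_t[\nu_{u_t}](u_t)\big).
$$
Both $y$ and $u_t$ lie within $\psi_t=Ce^{-ct}+o(1)$ of $w$. We estimate the three terms in turn.

- By (2.3), the covariant derivative of $v_B[\nu_{u_t}]$ at $w$ is at most $-\frac15\mathrm{Id}$. By (2.2), the first term contributes at most $(-\frac15+C\psi_t)|y-u_t|$ to the derivative of $|y-u_t|$.
- The second term contains the factor $P_yw$, so its norm is at most $C\psi_t(b_t+\rho)$.
- The third has norm at most $C\|e_t\|_*(|y-u_t|+b_t+\rho)$.

Treating $E_-$ in the same way and integrating, we find
$$
\dot b_t\le-\tfrac15b_t+C(\psi_t+\|e_t\|_*)(b_t+\rho).
$$
Grönwall's lemma gives first $b_t\le C\rho$, and then $b_T\le(Ce^{-cT}+o(1))\rho$. Using the axis $u_T$, we conclude that
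$$
\rho(\mu_T)\le\big(Ce^{-cT}+C\eta+4\omega_\eta(T)+o(1)\big)\rho .
$$
Choose $\eta$, then $T$, and then $\delta$ and $\rho_*$. $\square$

For the remaining two moves we use the symmetric matrix
$$
\mathsf B(y,z)=\frac{zy^\top+yz^\top-\langle z,y\rangle I}{|y|^2},\qquad\text{which satisfies }\ \mathsf B(y,z)\,y=z.
$$

**Lemma 4.3.** *There is $m_*>0$ such that the measures with $0<|m|\le m_*$ and $A\le14|m|$ can be steered to*
$$
|m(\mu_T)|\ge2|m(\mu_0)|,\qquad A(\mu_T)\le14|m(\mu_T)|.
$$

*Proof.* Write $m_t=m(\mu_t)$ and $M_t=\int xx^\top d\mu_t$. Since $\operatorname{tr}M_0=1$, the matrix $M_0$ has a unit eigenvector $b$ with eigenvalue $\omega\le\frac12$ and $\langle b,m_0\rangle\ge0$. On $[0,3]$ put
$$
y_t=m_0+t|m_0|b,\qquad z=\frac{|m_0|\,b}{1-\omega},\qquad B_t=\mathsf B(y_t,z).
$$
We have $|y_t|\ge\max(1,t)|m_0|$ and $|z|\le2|m_0|$, so the move $\ell_{B_t}$ has bounded size. Moreover, $\dot y_t=(I-M_0)B_ty_t$.

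Consider a $\delta$-perturbation with $\delta\le1$. Applying (2.1) to $\mu_t$ and $\check\mu_t$ gives $2|m_t|\le A(\mu_t)\le C|m_0|$. It follows that $\|M_t-M_0\|\le C(m_*+\delta)$. By symmetry,
$$
\Big|\int e_t[\mu_t]\,d\mu_t\Big|=\frac12\Big|\int e_t[\mu_t]\,d\mu_t-\int e_t[\check\mu_t]\,d\check\mu_t\Big|\le\|e_t\|_*A(\mu_t).
$$
Since $\dot m_t=(I-M_t)B_tm_t+\int e_t[\mu_t]\,d\mu_t$, Grönwall's lemma yields
$$
|m_t-y_t|\le C(m_*+\delta)|m_0|.
$$
Hence $|m_3|\ge2|m_0|$ when $m_*$ and $\delta$ are small.

Finally, transport an optimal coupling of $\mu_0$ and $\check\mu_0$ along the two flows. Its cost $E_t$ satisfies $\dot E_t\le2|B_tm_t|+2\|e_t\|_*E_t$. Therefore
$$
A(\mu_3)\le A(\mu_0)+6|z|+C(m_*+\delta)|m_0|\le28|m_0|\le14|m_3|.\qquad\square
$$

**Lemma 4.4.** *For every $\varepsilon>0$, the measures with $|m|\ge m_*$ can be steered to $\iint|x-y|\,d\mu_T\,d\mu_T\le\varepsilon$.*

*Proof.* By averaging, choose a unit vector $b$ with $\langle b,m(\mu_0)\rangle\ge m_*/2$ and $\mu_0(|x+b|<\eta)\le C\eta$. Transport $\mu_0$ along $\dot x=P_xb$ to obtain $\tilde\mu_t$. Then $\langle b,m(\tilde\mu_t)\rangle$ is nondecreasing, and $\mathrm W(\tilde\mu_T,\delta_b)\le C\eta$ for some $T=T(\eta)$.

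This curve is driven by the move $\ell_{B_t}$ with $B_t=\mathsf B(m(\tilde\mu_t),b)$, whose size depends only on $m_*$. Conclude by (2.1). $\square$

### 4.2 The collapse threshold

**Theorem 4.5.** *Let $\beta\in\mathbb R$, $\sigma>0$ and $H\ge1$.*

1. *If $\lambda_H>0$ and $r=r(\mu_0)>0$, then almost surely $|m(\mu_t)|\to1$ exponentially fast. For all $\varepsilon,t>0$,*
$$
\mathbb P\Big(\inf_{s\ge t}|m(\mu_s)|<1-\varepsilon\Big)\le\frac{C_H\,(2/r)^{CH}}{t}.
$$
2. *If $\lambda_H<0$ and $\mu_0$ is not a Dirac mass, then almost surely $|m(\mu_t)|\not\to1$.*

*Proof.* **Part 1.** Whenever $\mathbf D_j\in\mathcal G$ at an integer time $j$ and no attempt is running, we start an *attempt* with four stages.

- (a) While $|m|<\rho$, halve $\rho$ using Lemma 4.1 or 4.2. By (4.1), $\rho>r/2$ throughout, so this takes $O(\log(2/r))$ moves. At the end $\rho\le|m|$, and hence $|m|\ge r/2$ and $A\le6|m|$.
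- (b) Apply Lemma 4.3 until $|m|\ge m_*$. This also takes $O(\log(2/r))$ moves.
- (c) Apply Lemma 4.4 once, to meet the hypothesis of Proposition 3.2 in Case I.
- (d) Wait for the stopping time $\zeta$ of that proposition.

The attempt ends in failure if the actual evolution misses the goal of a move, if the weights lie outside $\mathcal G$ at the end of a move, or if $\zeta<\infty$.

The parameters of the moves in (a) and (b) do not depend on $H$ or $r$. By Lemma 2.2 and the Markov property, each attempt succeeds with conditional probability at least
$$
P=C_H^{-1}(r/2)^{CH}.
$$
Stages (a)–(c) last at most $L=C\log(2/r)+C_H$.

Let $\tau$ be the time at which the successful attempt enters (d). Let $V_t$ count the integers $0\le j<t$ with $\mathbf D_j\in\mathcal G$. Each such integer belongs to an attempt, so Proposition 3.2 gives $\mathbb EV_\tau\le(L+2)/P$. Correlations of the stationary OU process decay exponentially, so Chebyshev's inequality gives $\mathbb P(V_t<t/C_H)\le C_H/t$. Thus
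$$
\mathbb P(\tau>t)\le\frac{C_H(L+2)}{P\,t}.
$$
Since $1-|m|\le1-|m|^2\le\Phi_1$, part 1 follows after enlarging $C$.

**Part 2.** Work on the event that $|m(\mu_t)|\to1$. For large $t$, put $u_t=m(\mu_t)/|m(\mu_t)|$ and $\varepsilon_t=\mathrm W(\mu_t,\delta_{u_t})\to0$. The driving field differs from $P_x\bar D_tu_t$ by at most $K_t\varepsilon_t$ in $C^1$. Hence $\dot u=P_u\bar Du+O(K_t\varepsilon_t)$.

Let $U^{(j)}$ be the propagator of $\dot z=\bar D_tz$ on $J_j=[jT,(j+1)T]$. For every $\eta>0$ and all large $j$, Grönwall's lemma gives
$$
\int_{J_j}\langle u,\bar Du\rangle\,dt\le\min\Big\{\int_{J_j}\|\bar D\|\,dt,\ \ \log\|U^{(j)}\|+\eta\,e^{C\int_{J_j}K_t\,dt}\Big\}.
$$
The right side is stationary and integrable. Apply the ergodic theorem, and let $\eta\to0$ and then $T\to\infty$. This shows that the time averages of $\langle u,\bar Du\rangle$ have upper limit at most $\lambda_H$.

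Since $\mu_0$ is not a Dirac mass, some set $E=\{|y-y'|\ge\eta_0\}$ with $\eta_0>0$ has $\mu_0^{\otimes2}$-measure $p>0$. We have
$$
\frac d{dt}\log|X_ty-X_ty'|=-\tfrac12\langle X_ty+X_ty',\bar D_tu_t\rangle+O(K_t\varepsilon_t).
$$
The average of this expression over $E$ is $-\langle u,\bar Du\rangle+O(K_t\varepsilon_t/p)$, and the error integrates to $o(t)$. The average of $\log|X_ty-X_ty'|$ over $E$ therefore tends to $+\infty$, which is impossible on the sphere. $\square$

**Corollary 4.6.** *If $\beta\ge0$, every prompt of odd length collapses almost surely, for every $H$. Moreover, there are $\beta_0,C>0$, depending only on $d$, such that for $-\beta_0<\beta<0$:*

- *every prompt of odd length collapses almost surely if $H<\sigma^2\big(\frac{d-1}{|\beta|}-C\big)$;*
- *a prompt with two distinct tokens almost surely does not collapse if $H>\sigma^2\big(\frac{d-1}{|\beta|}+C\big)$.*

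*Proof.* By Lemma 2.3, $\lambda_H-\beta$ is positive, and is bounded away from zero when $H/\sigma^2$ is bounded. For large $H/\sigma^2$, the same lemma gives $(d-1)/(\lambda_H-\beta)=H/\sigma^2+O(1)$. Apply Theorem 4.5. $\square$

## 5. Metastability of balanced pairs

Throughout this section, (A) holds and $H\ge H_0$.

### 5.1 Polarization of even inputs

**Proposition 5.1.** *If $\mu_0$ is even, then almost surely $\mathrm W(\mu_t,\mathcal B)\to0$ exponentially fast. If $\mu_0$ also has a bounded density, then almost surely*
$$
\sup_{t\ge0}e^{c_1t}\,\mathrm W(\mu_t,\mathcal B)<\infty,
$$
*where the constant $c_1$ of (2.4) does not depend on $H$.*

*Proof.* We use the notation of Case II, in which $\Phi_1\le2\rho$. Repeat the proof of Theorem 4.5, with attempts consisting of one move from Lemma 4.1 followed by Proposition 3.2. Almost surely one attempt succeeds, so $\Phi_1(\mu_t)$ decays exponentially. By (3.1), this proves the first claim.

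Fix such a realization. Since $\int_0^\infty K_t\Phi_1(\mu_t)\,dt<\infty$, Fubini's theorem and (3.1) provide a trajectory $u_t=X_t(x_0)$ with
$$
\int_0^\infty K_t\,\mathrm W(\mu_t,\nu_{u_t})\,dt<\infty.
$$
The driving field is $\bar v_{u_t}$ plus an odd field of $C^1$ norm at most $\Gamma_t+K_t\mathrm W(\mu_t,\nu_{u_t})$. Also, $\chi(\bar v_u;x,u)=-af(a)$ with $a=\langle x,u\rangle$. If $J_t$ is the Jacobian of $X_t$, then (2.4) gives, for $x\ne\pm x_0$,
$$
\frac d{dt}\log\frac{\mathsf d(X_tx,u_t)}{J_t(x)^{\alpha_1}}\le-2c_1+(d+1)\big(\Gamma_t+K_t\mathrm W(\mu_t,\nu_{u_t})\big).
$$
By the ergodic theorem and the choice of $\gamma$, there is a finite $\Xi$, independent of $x$ and $t$, such that
$$
\mathsf d(X_tx,u_t)\le\Xi\,e^{-c_1t}J_t(x)^{\alpha_1}.
$$
The Jacobian has mean one for the uniform measure. As $\alpha_1<1$ and $\mu_0$ has a bounded density, $\int J_t^{\alpha_1}d\mu_0$ is bounded in $t$. Integrate and use (3.1). $\square$

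### 5.2 The lifetime of an almost balanced pair

**Proposition 5.2.** *For small $\eta>0$ and $L\ge1$, there is an event depending only on the weights, of probability at least $1-C_HL\,\eta^{\theta H/8}$, on which every solution satisfies*
$$
\mathrm W(\mu_0,\mathcal B)\le\eta^2\quad\Longrightarrow\quad\sup_{t\le L}\mathrm W(\mu_t,\mathcal B)\le2\eta^{1/2}.
$$

*Proof.* **Step 1: a differential inequality.** Suppose $\mathrm W(\mu_0,\nu_{u_0})\le\eta^2$. The closed caps $E_\pm$ of radius $\eta$ around $\pm u_0$ each have mass at least $\frac12-\eta$. Fold their images together:
$$
Y_t=X_t(E_+)\cup\big(-X_t(E_-)\big),\qquad b_t=\operatorname{diam}Y_t,\qquad b_0\le2\eta.
$$
Each point of $Y_t$ moves with one of the fields $v_{\mathbf D_t}[\mu_t]$ and $v_{\mathbf D_t}[\check\mu_t]$. There are probability measures $\mu^\pm$ on $Y_t$ with
$$
\mathrm W\big(\mu_t,\tfrac12(\mu^++\check\mu^-)\big)\le4\eta.
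$$
In particular, $\mathrm W(\mu_t,\nu_u)\le b_t+4\eta$ for every $u\in Y_t$. So both fields are within $K_t(b_t+4\eta)$ of $v_{\mathbf D_t}[\nu_u]$ in $C^1$.

We need a sharper bound on their difference. Replace $\mu^\pm$ by Dirac masses at their barycentres $y_\pm$, which lie in the unit ball and satisfy $|y_+-y_-|\le b_t$. By Taylor's formula, this changes $g(z)$ by $O(e^{4|z|}b_t^2)$. The resulting partition function is
$$
\tfrac12\big(e^{\langle z,y_+\rangle}+e^{-\langle z,y_-\rangle}\big)=e^{\langle z,y_+-y_-\rangle/2}\cosh\frac{\langle z,y_++y_-\rangle}2 ,
$$
and its logarithmic gradient satisfies $g(z)+g(-z)=y_+-y_-$. Since $g_{\check\mu}(z)=-g_\mu(-z)$, it follows that
$$
\big\|v_{\mathbf D_t}[\mu_t]-v_{\mathbf D_t}[\check\mu_t]\big\|_\infty\le\|\bar D_t\|\,b_t+CK_t(b_t^2+\eta).
$$
Now apply (2.2) to $\bar v_u$ at a pair of points realizing the diameter. With the definition of $\Gamma_t$, we obtain for almost every $t$
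$$
\dot b_t\le\big(\beta-\kappa+\Gamma_t+C_2K_t(b_t+\eta)\big)b_t+C_2K_t\eta. \tag{5.1}
$$

**Step 2: the good event.** Require that, for all $0\le s\le t\le L$,
$$
C_2K_t\le\eta^{-1/8},\qquad\int_s^t(\Gamma_\tau-2\gamma)\,d\tau\le\tfrac18\log(1/\eta).
$$
The first condition fails with probability at most $C_HL\eta^{\theta H/8}$, because $\sup_{t\le1}K_t$ has all moments. For the second, rounding $s$ down and $t$ up to integers lowers the integral by at most $4\gamma$. For integers $i<j$, Lemma 2.4 gives
$$
\mathbb P\Big(\int_i^j(\Gamma_\tau-2\gamma)\,d\tau\ge x\Big)\le e^{-\theta H(x+\gamma(j-i))}.
$$
Summing over $i,j$ yields the same bound.

On this event, as long as $b_t\le\eta^{1/2}$, inequality (5.1) and $\kappa-\beta\ge4\gamma$ give $\dot b_t\le(\Gamma_t-3\gamma)b_t+\eta^{7/8}$. Therefore
$$
b_t\le\eta^{-1/8}\big(2\eta+\eta^{7/8}/\gamma\big)<\eta^{1/2}
$$
for small $\eta$. By continuity the bound holds up to time $L$, and $\mathrm W(\mu_t,\mathcal B)\le b_t+4\eta$ finishes the proof. $\square$

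### 5.3 The collapse depth of a random prompt

**Theorem 5.3.** *Assume (A). There are $c,C,H_0>0$, depending only on $d,\beta,\sigma$, with the following property. Fix $H\ge H_0$ and $\varepsilon>0$. Let $\mu^n_t$ solve (1.1), starting from $n$ tokens drawn i.i.d. from an even law with bounded density, independently of the weights. With probability tending to one as $n\to\infty$ through odd integers:*

1. *$|m(\mu^n_t)|\le\varepsilon$ for all $t\le n^{cH}$, and $\mathrm W(\mu_t^n,\mathcal B)\le\varepsilon$ for all $t\in[\log n,n^{cH}]$;*
2. *$|m(\mu_t^n)|\ge1-\varepsilon$ for all $t\ge n^{CH}$, and the tokens collapse.*

*Part 1 also holds along even integers.*

*Proof.* Since $\beta\ge0$, we have $\lambda_H>0$. Part 2 then follows from Theorem 4.5 and $r\ge1/n$, after enlarging $C$.

For part 1, let $\mu_t$ start from the sampling law and use the same weights. Partitioning $\mathbb S$ into $O(h^{1-d})$ cells of diameter $h$ gives
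$$
\mathbb E\,\mathrm W(\mu_0^n,\mu_0)\le C\big(h+\sqrt{h^{1-d}/n}\big),
$$
which is $O(n^{-1/(d+1)})$ for $h=n^{-1/(d+1)}$.

The time average of $K_t$ converges to a constant independent of $H$. By (2.1), there is thus $c_2\in(0,1)$, independent of $H$, such that with $t_n=c_2\log n$ and probability tending to one,
$$
\sup_{t\le t_n}\mathrm W(\mu_t^n,\mu_t)\le n^{-1/(2d+2)}.
$$
Since $\mu_t$ is even, this controls $|m(\mu^n_t)|$ up to time $t_n$. Together with Proposition 5.1, it also gives
$$
\mathrm W(\mu^n_{t_n},\mathcal B)\le n^{-2c_3}
$$
with probability tending to one, for some $c_3>0$ independent of $H$.

Apply Proposition 5.2 to the weights shifted by $t_n$, with $\eta=n^{-c_3}$, $L=n^{cH}$ and $c=c_3\theta/16$. Its event covers all initial measures at once, and fails with probability at most $C_Hn^{-cH}$. Finally, $|m(\mu)|\le\mathrm W(\mu,\mathcal B)$ for every $\mu$. $\square$

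## 6. Conclusions and future directions

With centred OU weights, the same randomness has two opposite effects. Its average over the heads stabilizes two antipodal clusters. Its fluctuations make a single cluster attracting, at a rate equal to twice the mean squared speed of that cluster. For odd prompts the second effect always prevails, but for random ones only at depth $n^{\Theta(H)}$. A small repulsive mean rules out collapse once $H$ exceeds approximately $(d-1)\sigma^2/|\beta|$.

### 6.1 Open questions

Our constants $c$ and $C$ do not match, and the exact exponent of the collapse depth is open. We have not treated the critical case $\lambda_H=0$. For even $n$, symmetric prompts never collapse, and we have no upper bound for random ones.

The parameters $\beta=\sigma=1$ simulated in [1] satisfy $\beta>\kappa$, so Theorem 4.5 applies to them but our lower bound does not. We expect the collapse depth to be of order $\log n$ when $\beta>\kappa$ and $H$ is large. If so, the curve $\beta=\kappa$ separates logarithmic from polynomial collapse depth.
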